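# A CONSTANT-FACTOR GUARANTEE FOR NESTED BUDGET ALLOCATION UNDER CORRELATED SAMPLING WITH KNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budget allocation under common random numbers is usually restricted to nested sampling, where design $i$ is run on the first $N_i$ seeds. We bound the cost of this restriction by constants that depend neither on the number $k$ of designs nor on their correlations. We assume a known covariance matrix and equal costs per replication, and we replace sample means by regression estimates. For any fixed assignment of $T$ replications to seeds, a nested allocation of at most $8eT+k$ replications estimates every pairwise difference as precisely as any linear unbiased estimator under that assignment. For normal outputs, $62T+k$ replications match the exact probability of correct selection of such estimators wherever it is at least 0.95. Also for normal outputs, nested sampling is within a factor $8e$ of every sequential procedure with a guaranteed error probability, as that probability tends to zero.

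## 1 INTRODUCTION

Fu et al. (2004, 2007) extended the optimal computing budget allocation problem of Chen et al. (2000) to correlated designs. Their decision variables are the sample sizes $N_1,\dots,N_k$, and their sample means have covariances $C_{ij}/\max(N_i,N_j)$. This formula assumes that sampling is *nested*: all designs work through one list of seeds in the same order. An experimenter has far more freedom, since each seed can be given to any of $2^k-1$ subsets of the designs. We ask how much of the benefit of correlated sampling is lost by choosing only $k$ numbers.

Görder and Kolonko (2019) and Zhang and Peng (2024) also take nesting as given. Pearce, Poloczek, and Branke (2019) make the seed a decision variable. Saad, Blanchard, and Verzelen (2023) allow any subset on each seed and analyze elimination procedures with unknown covariance. In multifidelity estimation, Schaden and Ullmann (2020) and Croci, Willcox, and Wright (2023) optimize over all subsets. Nesting obviously costs at most a factor $k$. We know of no published bound that is independent of $k$.

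We prove such bounds when the covariance matrix is known and replications have equal cost.

1. For any output distribution with finite variances, every single-stage plan is dominated by one nested allocation on all linear combinations of at most $s$ means. The comparison is with linear unbiased estimators, and the budget grows from $T$ to at most $4esT+k$ (Theorem 1). The linear dependence on $s$ cannot be improved.
2. For normal outputs, a constant factor preserves the exact probability of correct selection (PCS) of such estimators at every finite budget, wherever that probability exceeds a fixed level above $1/2$ (Theorem 2). A constant factor also preserves a uniform good-selection guarantee of level at least 0.85, for any single-stage plan and any selection rule (Theorem 3).
3. For normal outputs with unknown means, nested sampling is within a factor $8e$ of all fixed-confidence sequential procedures as the error probability vanishes (Theorem 4). Under a fixed budget, it attains the best worst-case error exponent up to a constant, where the worst case is over covariance matrices with a given spread of pairwise variances (Theorem 5).

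Theorems 2–5 assume a nonsingular covariance matrix. Regression estimates are needed, because sample means can lose a factor of order $k$ (Section 7.1).

The main new ingredient is the allocation algorithm of Section 4 and its analysis. Greedy selection of control variates goes back to Boyaval and Lelièvre (2010), and the use of a determinant to limit the number of greedy steps follows DeVore, Petrova, and Wojtaszczyk (2013). Their analysis bounds the largest residual after a given number of steps. Here each target needs a bound of its own, summed over all sample sizes, with no loss for the number of scales involved.

## 2 PROBLEM SETTING

There are $k\ge2$ designs. Running design $i$ on seed $m$ costs one unit and returns $J_{im}$. The vectors $J_m=(J_{1m},\dots,J_{km})$ are i.i.d. with mean $\mu$ and known covariance matrix $C$. When the largest mean is unique, we label its design 1 and put $\Delta_j=\mu_1-\mu_j$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We write $\mathbf e_i$ for the unit vectors, $\preceq$ for the positive semidefinite order, and $\bar\Phi=1-\Phi$ for the standard normal tail.

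Factor $C=A^\top A$, where $A$ is square with columns $a_1,\dots,a_k$. Let $P_S$ be the orthogonal projection onto the span of $\{a_i:i\in S\}$. Then
$$r(c,S)=|(I-P_S)Ac|^2$$
is the residual variance of $c^\top J_m$ after linear regression on the designs in $S$.

A *plan* is a deterministic finite sequence of sets $S_1,S_2,\dots$, where $S_m$ lists the designs run on seed $m$. Its cost is $T=\sum_m|S_m|$. A *linear unbiased estimator* of $c^\top\mu$ has the form $\sum_m w_m^\top J_m$, with $w_m$ supported on $S_m$ and $\sum_m w_m=c$. This covers sample means, paired differences, and generalized least squares.

A *nested allocation* is a plan with $S_m=\{i:N_i\ge m\}$ for integers $N_i\ge1$. We use it with the classical estimator for monotone samples (Anderson 1957; see also Görder and Kolonko 2019). For this definition and the proof of Lemma 1 only, number the designs so that $N_1\ge\dots\ge N_k$. Let $\beta_{il}$, $l<i$, be coefficients of the linear regression of design $i$ on its predecessors, and set
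$$R_{im}=J_{im}-\sum_{l<i}\beta_{il}J_{lm},\qquad \hat\mu_i=\frac1{N_i}\sum_{m\le N_i}R_{im}+\sum_{l<i}\beta_{il}\hat\mu_l .$$
We call $\hat\mu$ the *regression estimator*.

**Lemma 1** *The regression estimator is unbiased, and*
$$\operatorname{Var}(c^\top\hat\mu)=\sum_{m\ge1}\frac{r(c,S_{m+1})}{m(m+1)}. \tag{1}$$

*Proof.* The map from $J_m$ to $R_m$ is unit triangular, and the same map sends $\hat\mu$ to the vector of averages $\bar R_i$. Thus $c^\top J_m=\sum_i\gamma_iR_{im}$ and $c^\top\hat\mu=\sum_i\gamma_i\bar R_i$ with the same coefficients $\gamma_i$, which gives unbiasedness. The $R_{im}$ are uncorrelated, so the variance is $\sum_i\gamma_i^2\operatorname{Var}(R_{i1})/N_i$. Now use
$$\frac1{N_i}=\sum_{m\ge N_i}\frac1{m(m+1)},\qquad \sum_{i:N_i\le m}\gamma_i^2\operatorname{Var}(R_{i1})=r(c,S_{m+1}).\qquad\square$$

We need only one property of a general plan.

**Lemma 2** *For a plan of cost $T$, the matrix $M=\sum_mP_{S_m}$ has trace at most $T$. If a linear unbiased estimator of $c^\top\mu$ has variance $v$, then $b=Ac$ satisfies $bb^\top\preceq vM$.*

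*Proof.* The trace of $P_S$ is at most $|S|$. Put $b_m=Aw_m$. Then $b=\sum b_m$, $P_{S_m}b_m=b_m$, and $v=\sum|b_m|^2$. For any $h$, the Cauchy–Schwarz inequality gives
$$(h^\top b)^2=\Big(\sum_m(P_{S_m}h)^\top b_m\Big)^2\le v\,h^\top Mh.\qquad\square$$

## 3 THE LOSS FOR TWO DESIGNS

Nesting has a cost even when $k=2$. Take unit variances and correlation $\rho$, and assume by symmetry that $N_1\ge N_2$. Then
$$\operatorname{Var}(\hat\mu_1-\hat\mu_2)=\frac{(1-\rho)^2}{N_1}+\frac{1-\rho^2}{N_2}\ge\frac{\big(1-\rho+\sqrt{1-\rho^2}\big)^2}{N_1+N_2}.$$
At $\rho=-0.6$ this lower bound is $5.76/T$, whereas an even split over separate seeds gives $4/T$. No general factor below 1.44 is therefore possible.

In the other direction, Lemma 2 implies $|b|^2/T\le v$. Hence $N_1=\dots=N_k=T$ dominates any plan of cost $T$, at a factor $k$. We next remove the dependence on $k$.

## 4 ANY NUMBER OF DESIGNS

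**Theorem 1** *Let $C$ be any covariance matrix and let $s\ge1$. For every plan of cost $T$ there is a nested allocation with*
$$N_1+\dots+N_k\le4esT+k$$
*such that, for every $s$-sparse $c$, the variance of $c^\top\hat\mu$ is at most that of every linear unbiased estimator of $c^\top\mu$ under the plan.*

By (1), it suffices to control the residual variances at every seed. The following algorithm sets a tolerance for each seed and works backward from the last one. Whenever some combination exceeds its tolerance, the designs in that combination are added.

**Nested Budget Allocation (NBA) Algorithm**

- **Inputs:** $A$, $s$, and a $k\times k$ matrix $M\succeq0$.
- **Step 1.** Write $2eM=\sum_l x_lu_lu_l^\top$ with $u_1,\dots,u_k$ orthonormal. For $m\ge1$ define
$$F_m=\sum_l\min\{1,m^2/x_l^2\}\,u_lu_l^\top,$$
where the minimum is 1 if $x_l=0$. Set $S=\emptyset$ and all $N_i=1$.
- **Step 2.** For $m=\lceil\max_lx_l\rceil,\dots,2,1$, repeat the following as long as some $s$-sparse $c$ satisfies
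$$r(c,S)>e\,(Ac)^\top F_m(Ac). \tag{2}$$
Choose such a $c$. For every $i\notin S$ in its support, set $N_i=m+1$ and add $i$ to $S$.
- **Return** $N_1,\dots,N_k$.

Condition (2) forces $r(c,S)>0$. Each choice therefore adds a design, and there are at most $k$ choices. The next lemma gives a much better count.

**Lemma 3** *Let $0\prec F\preceq I$. Suppose that for each $t\le n$, the squared distance from $b_t$ to the span of $b_1,\dots,b_{t-1}$ exceeds $e\,b_t^\top Fb_t$. Then $n\le-\log\det F$.*

*Proof.* Assume $n\ge1$. The matrix $B=[b_1,\dots,b_n]$ has independent columns, and $\det(B^\top B)$ is the product of the squared distances. By Hadamard's inequality,
$$\det(B^\top B)\ge e^n\prod_tb_t^\top Fb_t\ge e^n\det(B^\top FB).$$
Let the columns of $Q$ be an orthonormal basis for the range of $B$. Then $\det(B^\top FB)=\det(Q^\top FQ)\det(B^\top B)$. By interlacing, $\det(Q^\top FQ)$ is at least the product of the $n$ smallest eigenvalues of $F$. That product is at least $\det F$, because no eigenvalue exceeds 1. Hence $1\ge e^n\det F$. $\square$

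**Proposition 1** *The NBA allocation costs at most $4es\operatorname{tr}M+k$. If $c$ is $s$-sparse and $b=Ac$ satisfies $bb^\top\preceq vM$ with $v\ge0$, then $\operatorname{Var}(c^\top\hat\mu)\le v$.*

*Proof.* When Step 2 finishes with the value $m$, the current set is $S_{m+1}=\{i:N_i>m\}$. Let $c_1,\dots,c_n$ be the vectors chosen up to then, and put $b_t=Ac_t$. When $c_t$ was chosen, the range of $P_S$ contained $b_1,\dots,b_{t-1}$, and (2) held with some $m'\ge m$. Since $F_{m'}\succeq F_m$, Lemma 3 applies with $F=F_m$. Each choice adds at most $s$ designs, so
$$|S_{m+1}|\le-s\log\det F_m=2s\sum_l\log^+(x_l/m).$$
This also holds for $m>\lceil\max_l x_l\rceil$, where $S_{m+1}$ is empty. Because $\sum_{m\ge1}\log^+(x/m)\le\int_0^x\log(x/t)\,dt=x$, we obtain
$$\sum_iN_i=k+\sum_{m\ge1}|S_{m+1}|\le k+2s\sum_lx_l=k+4es\operatorname{tr}M.$$

For the variance, the stopping condition in Step 2 gives $r(c,S_{m+1})\le e\,b^\top F_mb$. For $m>\lceil\max_lx_l\rceil$ the same inequality holds because $F_m=I$. For $x>0$,
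$$\sum_{m\ge1}\frac{\min\{1,m^2/x^2\}}{m(m+1)}\le\sum_{m\ge1}\int_m^{m+1}\min\{t^{-2},x^{-2}\}\,dt\le\frac2x .$$
The hypothesis makes $b$ orthogonal to the kernel of $M$. Hence (1) gives
$$\operatorname{Var}(c^\top\hat\mu)\le\sum_{l:x_l>0}\frac{2e\,(u_l^\top b)^2}{x_l}=b^\top M^+b,$$
where $M^+$ is the pseudoinverse. Evaluating $bb^\top\preceq vM$ at the vector $M^+b$ shows that $b^\top M^+b\le v$. $\square$

*Proof of Theorem 1.* Apply Proposition 1 to the matrix $M$ of Lemma 2. $\square$

**Remark.** For $s\le k$, some $c$ satisfies (2) exactly when an $s\times s$ principal submatrix of $A^\top(I-P_S-eF_m)A$ has a positive eigenvalue. The next $m$ at which this happens can be found by bisection. For fixed $s$, the algorithm thus needs a number of matrix operations that is polynomial in $k$ and $\log(2+\operatorname{tr}M)$.

### 4.1 Allocation for Given Means

Fu et al. (2004) maximize $\min_{j>1}d_j$, where $d_j$ is $\Delta_j$ divided by the standard deviation of its estimate. We can approximate the optimum of this criterion over all plans without searching among them. Let $C$ be nonsingular and let $\mu$ have a unique best design. Define
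$$H(\mu)=\min\big\{\operatorname{tr}M:\ (a_1-a_j)(a_1-a_j)^\top\preceq\Delta_j^2M\ \text{ for all }j>1\big\}, \tag{3}$$
and let $M_\mu$ attain the minimum. This is a semidefinite program in one $k\times k$ matrix. Programs of this type are familiar from linear bandits (Fiez et al. 2019) and private mean estimation (Nikolov and Tang 2024).

**Corollary 1** *Every plan of cost $T$, with any linear unbiased estimators, has $\min_jd_j^2\le T/H(\mu)$. For $T>k$, a nested allocation of cost at most $T$ has $\min_jd_j^2\ge(T-k)/(8eH(\mu))$.*

*Proof.* By Lemma 2, the matrix of the plan divided by $\min_jd_j^2$ is feasible in (3). For the second statement, run NBA with $s=2$ and $M=(T-k)M_\mu/(8eH(\mu))$. $\square$

## 5 EXACT PROBABILITY OF CORRECT SELECTION

In Sections 5 and 6, the outputs are jointly normal and $C$ is nonsingular. Passing from pairwise variances to PCS through the Bonferroni inequality could cost a factor $\log k$. We avoid this with three standard facts.

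- **(G1)** If normal vectors $X$ and $Y$ have the same mean and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $E\max_iX_i\le E\max_iY_i$. This is the Sudakov–Fernique inequality with means (Vitale 2000).
- **(G2)** If a Borel set has standard Gaussian measure $\Phi(\zeta)$, its closed $t$-neighborhood has measure at least $\Phi(\zeta+t)$ (Borell 1975).
- **(G3)** The maximum of jointly normal variables with variances at most $\sigma^2$ has variance at most $\sigma^2$. It exceeds its mean by more than $t>0$ with probability at most $e^{-t^2/(2\sigma^2)}$ (Boucheron, Lugosi, and Massart 2013).

The PCS of an estimator of $\mu$ is the probability that its coordinate for the best design is strictly the largest.

**Theorem 2** *Fix $z>0$. For every plan of cost $T$ there is a nested allocation of cost at most*
$$12e(1+z^{-2})^2\,T+k$$
*with the following property. For every $\mu$ with a unique best design, and every linear unbiased estimator $\tilde\mu$ under the plan whose PCS at $\mu$ is at least $\Phi(z)$, the PCS of $\hat\mu$ is at least that of $\tilde\mu$.*

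The allocation does not depend on $\mu$. For $\Phi(z)=0.95$ its cost is at most $62T+k$.

*Proof.* Let $\eta=1+z^{-2}$. Run NBA with $s=3$ and the matrix $\eta^2M$, where $M$ comes from Lemma 2. Given $\mu$, put $c_1=0$ and $c_j=(\mathbf e_j-\mathbf e_1)/\Delta_j$ for $j>1$. Define
$$X_j=\eta\,c_j^\top(\hat\mu-\mu),\qquad Y_j=c_j^\top(\tilde\mu-\mu),$$
and let $X^*$ and $Y^*$ be their maxima. Then $\tilde\mu$ is correct exactly when $Y^*<1$, and $\hat\mu$ is correct exactly when $X^*<\eta$.

Each $c_i-c_j$ is 3-sparse, so Lemma 2 and Proposition 1 give $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$. Subtracting 1 from every coordinate except the first and applying (G1) yields
$$E(X^*-1)^+\le E(Y^*-1)^+. \tag{4}$$

If all the $Y_j$ vanish, so do the $X_j$, and both estimators have PCS 1. Otherwise write the PCS of $\tilde\mu$ as $\Phi(\zeta)$ with $z\le\zeta<\infty$. Represent $Y_j=y_j^\top G$ with $G$ standard normal. The set $K=\{g:y_j^\top g\le1\text{ for all }j\}$ has measure $\Phi(\zeta)$. Each defining half-space has at least this measure, so $|y_j|\le1/\zeta$. Thus $Y^*\le1+t/\zeta$ on the $t$-neighborhood of $K$, and (G2) gives
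$$P(Y^*>1+t/\zeta)\le\bar\Phi(\zeta+t)\le\bar\Phi(\zeta)e^{-\zeta t}.$$
Integrating, $E(Y^*-1)^+\le\bar\Phi(\zeta)/\zeta^2$. By (4) and Markov's inequality,
$$P(X^*\ge\eta)\le\frac{\bar\Phi(\zeta)}{(\eta-1)\zeta^2}\le\bar\Phi(\zeta).\qquad\square$$

**Remark.** The same proof covers selecting a top subset of given size, or ranking all the designs. Use the zero vector together with one normalized contrast for each comparison that must come out correctly. Their differences are 4-sparse, so $16e$ replaces $12e$.

Arbitrary selection rules cannot be matched at each $\mu$ separately, since a rule may always name the same design. They can be matched under a uniform guarantee.

**Theorem 3** *Let $\delta>0$ and $0<\alpha\le0.15$. Suppose that a plan of cost $T$, with some possibly randomized rule, selects a design whose mean is within $\delta$ of the best with probability at least $1-\alpha$ for every $\mu$. Then some nested allocation of cost at most $4300\,T+k$, selecting the largest $\hat\mu_i$, has the same guarantee.*

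*Proof.* The plan must run every design, since the mean of an omitted design could be very high or very low. Hence its matrix $M$ is nonsingular. The generalized least squares estimator $\tilde\mu\sim N(\mu,\Theta)$, with $\Theta=A^\top M^{-1}A$, is linear, unbiased, and sufficient. For $\xi\sim N(0,\Theta)$, put
$$\sigma^2=\max_{i,j}\operatorname{Var}(\xi_i-\xi_j),\qquad w=E\max_i\xi_i .$$
Let $\bar\Phi(z)=\alpha$, so that $z>1$. We bound $\sigma$ and $w$ by the usual two-point and Gaussian-prior arguments.

Let $c=\mathbf e_i-\mathbf e_j$ attain $\sigma$, and put $h=t\Theta c/\sigma^2$ with $t>\delta$. Take $\mu^0$ with $\mu^0_i=\mu^0_j=0$ and all other coordinates very negative. Only design $i$ is acceptable at $\mu^0+h$, and only design $j$ at $\mu^0-h$. The two error probabilities of any test between these points sum to at least $2\bar\Phi(t/\sigma)$. Letting $t\downarrow\delta$ gives $\sigma\le\delta/z$.

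Next draw $\mu$ from $N(0,\Theta)$. The vectors $\nu=\tilde\mu/2$ and $\epsilon=\mu-\nu$ are both $N(0,\Theta/2)$, and $\epsilon$ is independent of the data. Fix an index $l$. If $i^*$ is the selected design, its shortfall from the best mean is at least
$$W=\max_i(\mu_i-\mu_l)-\max_i(\nu_i-\nu_l)-(\epsilon_{i^*}-\epsilon_l).$$
We have $EW=(1-2^{-1/2})w$. By (G3) and the triangle inequality, the standard deviation of $W$ is at most $(1+\sqrt2)\sigma$. By Cantelli's inequality, $W\ge EW-(1+\sqrt2)\sigma$ with probability at least $1/2$. The guarantee therefore forces $EW\le\delta+(1+\sqrt2)\sigma$, and so $w\le(2+\sqrt2)^2\delta<12\delta$.

Now run NBA with $s=2$ and the matrix $14^2M$. Fix $\mu$ and a best design $l$, and put $\xi'=\hat\mu-\mu$. By Proposition 1 and (G1), the variables $\xi'_j-\xi'_l$ have standard deviations at most $\sigma/14$ and expected maximum at most $12\delta/14$. An unacceptable selection requires this maximum to exceed $\delta$. By (G3), that has probability at most $e^{-2\delta^2/\sigma^2}\le e^{-2z^2}$.

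Finally, $e^{-2z^2}\le\bar\Phi(z)$ for $z\ge1$. This holds at $z=1$, and the normal hazard rate is at most $z+1/z\le4z$ thereafter. The cost is at most $196\cdot8eT+k\le4300\,T+k$. $\square$

## 6 SEQUENTIAL SAMPLING WITH UNKNOWN MEANS

A *sequential procedure* chooses at each step a design and a seed, old or new, from the past observations. It is *nested* if every design uses the seeds $1,2,\dots$ in order.

Write $\mu=A^\top\theta$ and $J_m=A^\top(\theta+Z_m)$ with $Z_m$ standard normal. Suppose design $i$ is run on seed $m$ after the designs in $S\not\ni i$. Given the past, the new output is equivalent to $q^\top(\theta+Z_m)$, where $q$ is the unit vector along $(I-P_S)a_i$. By induction on the steps, the unobserved components of the $Z_m$ remain independent standard normal given the past. The new observation is therefore conditionally $N(q^\top\theta,1)$. For a repeated run, put $q=0$.

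Let $\tau$ be the number of replications, with $E_\theta\tau<\infty$, and put $M=E_\theta\sum_{t\le\tau}q_tq_t^\top$. Then $\operatorname{tr}M\le E_\theta\tau$. As in Kaufmann, Cappé, and Garivier (2016), the chain rule and data processing give
$$\tfrac12h^\top Mh\ge\operatorname{kl}\big(P_\theta(\mathcal E),P_{\theta-h}(\mathcal E)\big) \tag{5}$$
for every $h$ and every event $\mathcal E$ of stopping and selecting a given design. Here $\operatorname{kl}$ is the relative entropy between Bernoulli laws.

### 6.1 Fixed Confidence

A procedure is *$\alpha$-correct* if, whenever the best design is unique, it stops almost surely and errs with probability at most $\alpha$.

**Theorem 4** *There are $\alpha$-correct nested procedures, not depending on $\mu$, such that for every $\mu$ with a unique best design,*
$$\limsup_{\alpha\to0}\frac{E_\mu\tau}{\log(1/\alpha)}\le16eH(\mu).$$
*For any family of $\alpha$-correct sequential procedures, the corresponding lower limit is at least $2H(\mu)$.*

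*Proof.* The lower bound is the standard argument for linear bandits (Fiez et al. 2019). Let $\alpha<1/2$ and $E_\mu\tau<\infty$. If $h^\top(a_1-a_j)>\Delta_j$, then design 1 is not best at $\theta-h$. Provided the best design there is unique, (5) gives $h^\top Mh\ge2\operatorname{kl}(1-\alpha,\alpha)$. By continuity and homogeneity in $h$, the matrix $M/(2\operatorname{kl}(1-\alpha,\alpha))$ is feasible in (3). Hence $E_\mu\tau\ge2H(\mu)\operatorname{kl}(1-\alpha,\alpha)$, and $\operatorname{kl}(1-\alpha,\alpha)\sim\log(1/\alpha)$.

For the upper bound, put $\Lambda=\log(1/\alpha)$. For each deterministic nested allocation $N$, let $\hat\mu(N)$ be its regression estimator and $v_{ij}(N)$ the variance of $\hat\mu_i(N)-\hat\mu_j(N)$. Put $g(N)=\log k+\sum_i\log(N_i(N_i+1))$, so that $\sum_Ne^{-g(N)}=1/k$. By a union bound, for each $x>0$, with probability at least $1-e^{-x}$,
$$\hat\mu_1(N)-\hat\mu_j(N)\ge\Delta_j-\sqrt{2v_{1j}(N)(x+g(N))}\quad\text{for all }N\text{ and all }j>1. \tag{6}$$
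Say that $N$ *certifies* design $i$ if $\hat\mu_i(N)-\hat\mu_j(N)>\sqrt{2v_{ij}(N)(\Lambda+g(N))}$ for all $j\ne i$. By (6) with $x=\Lambda$, the probability that any $N$ certifies a wrong design is at most $\alpha$.

The procedure has three stages. It runs only the replications that are still missing, and it stops at the first certificate.

1. Run all designs on $\lceil\sqrt\Lambda\rceil$ seeds, obtaining sample means $\bar\mu$.
2. If $H(\bar\mu)\le\Lambda$, test the NBA allocation for $s=2$ and $M=2(1+\Lambda^{-1/8})\Lambda M_{\bar\mu}$.
3. Test the equal allocations $(n,\dots,n)$ for $n=1,2,\dots$.

Implied constants below may depend on $\mu$ and $C$. The event $\mathcal G=\{\max_i|\bar\mu_i-\mu_i|\le\Lambda^{-1/6}\}$ fails with probability smaller than any power of $1/\Lambda$. On $\mathcal G$, for large $\Lambda$, design 1 is best for $\bar\mu$ and the gaps are $\Delta_j(1+O(\Lambda^{-1/6}))$. Scaling in (3) then gives $H(\bar\mu)=(1+o(1))H(\mu)$. Stage 2 thus costs at most $(16eH(\mu)+o(1))\Lambda$ on $\mathcal G$, and it always costs $O(\Lambda^2)$.

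On $\mathcal G$, the allocation of Stage 2 has $g(N)=O(\log\Lambda)$. Proposition 1 gives, for large $\Lambda$,
$$\sqrt{2v_{1j}(N)}\Big(\sqrt{\Lambda+g(N)}+\sqrt{\log\Lambda+g(N)}\Big)\le\frac{\Delta_j(1+O(\Lambda^{-1/6}))}{\sqrt{1+\Lambda^{-1/8}}}<\Delta_j .$$
By (6) with $x=\log\Lambda$, Stage 3 is reached with probability $o(1)$.

Let $n^*$ be the first $n$ whose equal allocation gives a certificate. These allocations have $v_{1j}=O(1/n)$ and $g=O(\log n)$. Apply (6) with $x=c_0n$ for a small constant $c_0>0$. It gives $P(n^*>n)\le e^{-c_0n}$ once $n$ exceeds a constant multiple of $1+\Lambda$. So the procedure stops almost surely, and $E(n^*)^2=O(\Lambda^2)$. By the Cauchy–Schwarz inequality, Stage 3 has expected cost $o(\Lambda)$. Stage 1 also costs $o(\Lambda)$. $\square$

### 6.2 Fixed Budget

By Corollary 1, a plan chosen with knowledge of $\mu$ and used with linear unbiased estimators errs with probability at least $\bar\Phi(\sqrt{T/H(\mu)})$. The best error exponent of such plans is of order $1/H(\mu)$. Even for independent designs, no procedure attains the best static exponent at all $\mu$ when $k\ge3$ (Goldberger 2026), and the loss can be of order $\log k$ (Carpentier and Locatelli 2016).

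Call the *spread* of $C$ the ratio of the largest to the smallest of the pairwise variances $|a_i-a_j|^2$, $i\ne j$. For $\kappa\ge1$, put
$$L=\min\{k-1,\ 1+\lfloor\log_2(k\kappa)\rfloor\}.$$

**Theorem 5** *(a) If $C$ has spread at most $\kappa$ and $T>kL$, a nested procedure with budget $T$ satisfies, for every $\mu$ with a unique best design,*
$$1-\mathrm{PCS}\le k2^k\exp\Big(-\frac{T/L-k}{128eH(\mu)}\Big).$$
*(b) For every $k$ and $\kappa$ there is a $C$ with spread at most $\kappa$ such that any family of sequential procedures with budgets $T$ has, at some $\mu$ with a unique best design,*
$$\liminf_{T\to\infty}-\frac1T\log(1-\mathrm{PCS})\le\frac{36}{L\,H(\mu)}.$$

*Proof.* (a) We adapt sequential halving (Karnin, Koren, and Somekh 2013), halving a cost instead of the number of designs. For a set $S$ of designs, let $\Gamma(S)$ be the least trace of a matrix $M_S$ with $(a_i-a_j)(a_i-a_j)^\top\preceq M_S$ for all $i,j\in S$. For $|S|\ge2$, let $N^S$ be the NBA allocation for $s=2$ and $M=t_SM_S$, where $t_S=(T/L-k)/(8e\Gamma(S))$. It costs at most $T/L$, and it estimates differences within $S$ with variance at most $1/t_S$.

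Start with all the designs. In each round, complete the allocation $N^S$ for the surviving set $S$ and sort $S$ by decreasing $\hat\mu(N^S)$. Keep the longest leading segment whose $\Gamma$ is at most $\Gamma(S)/2$. This segment is nonempty and proper. Stop when one design remains.

For $|S|\ge2$, the value $\Gamma(S)$ lies between the smallest pairwise variance and $k$ times the largest. There are consequently at most $L$ rounds, and the budget is respected.

If design 1 is dropped from $S$, the leading segment $U$ ending at design 1 has $\Gamma(U)>\Gamma(S)/2$. By (3), $(a_i-a_j)(a_i-a_j)^\top\preceq2(\Delta_i^2+\Delta_j^2)M_\mu$, so $\Gamma(U)\le4H(\mu)\max_{j\in U}\Delta_j^2$. Hence some $j\in S$ with $\Delta_j^2>\Gamma(S)/(8H(\mu))$ has $\hat\mu_j(N^S)\ge\hat\mu_1(N^S)$. For fixed $S$ and $j$, this has probability at most $\exp(-t_S\Gamma(S)/(16H(\mu)))$. Summing over $S$ and $j$ proves (a).

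(b) We follow the construction of Carpentier and Locatelli (2016), with unequal variances. Take independent designs with $\sigma_i^2=p^{i-1}$, where $p=\kappa^{1/(k-1)}$. Put $V_i=\sum_{l\le i}\sigma_l^2$ and $\Psi=\sum_{i\ge2}\sigma_i^2/V_i$. Since $\sigma_i^2/V_i\ge\max\{1/i,\,1-1/p\}$,
$$\Psi\ge\tfrac12\log_2k,\qquad\Psi\ge\tfrac12\min\{k-1,\log_2\kappa\},$$
and therefore $L\le6\Psi$.

Let $\mu^0=(0,-D^2,\dots,-D^k)$ with $D$ large. For $i\ge2$, obtain $\mu^i$ by changing the sign of coordinate $i$. The matrix $2\sum_la_la_l^\top D^{-2\max(i,l)}$ is feasible in the program (3) for $\mu^i$. Thus $H(\mu^i)\le3V_iD^{-2i}$ when $D$ is large enough.

If the error probability at $\mu^0$ does not tend to zero, the claim holds at $\mu^0$. Otherwise, some $i\ge2$ receives at most $T\sigma_i^2/(V_i\Psi)$ expected replications under $\mu^0$ for infinitely many $T$. Each contributes at most $2D^{2i}/\sigma_i^2$ to the left side of (5) for the pair $\mu^0,\mu^i$. Take $\mathcal E$ to be the selection of design 1, which is an error at $\mu^i$, and use $\operatorname{kl}(x,y)\ge x\log(1/y)-\log2$. The lower limit at $\mu^i$ is then at most
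$$\frac{2D^{2i}}{V_i\Psi}\le\frac6{\Psi H(\mu^i)}\le\frac{36}{L\,H(\mu^i)}.\qquad\square$$

**Remark.** If each round starts a new list of seeds, we can condition on the surviving set. The prefactor $k2^k$ in (a) then becomes $kL$.

## 7 EXAMPLES

### 7.1 Sample Means Lose a Factor of Order $k$

Let all variances be $1+k^2$ and all covariances $k^2$. Let $\Delta_2=1$ and $\Delta_j=k$ for $j\ge3$. Under a nested allocation, the difference between the sample means of designs 1 and $j$ has variance
$$\frac1{N_1}+\frac1{N_j}+k^2\Big|\frac1{N_1}-\frac1{N_j}\Big| .$$
To reach $\min_jd_j\ge d$, the comparison with design 2 requires $N_1,N_2\ge d^2$. Each other comparison then requires $1/N_j\le2/d^2$. The cost is at least $kd^2/2$.

Paired differences reach the same value with $N_1=N_2=\lceil2d^2\rceil$ and $N_j=\lceil2d^2/k^2\rceil$, at a cost of at most $5d^2+k$. For large $d$, even the best nested allocation for sample means thus loses a factor of order $k$. Theorem 1 and Corollary 1 fail for that estimator.

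### 7.2 The Dependence on $s$ Is Sharp

For each $s$, we give a (singular) covariance matrix and a plan for which any nested allocation with the property in Theorem 1 costs at least $sT/48$.

Take $2^\ell$ blocks at each level $\ell=1,\dots,2s$, and let $D$ be the total number of blocks. Each block has $s$ designs, and all these designs have independent standard normal noises. Let $W_t$ be the sum of the noises in block $t$ divided by $\sqrt s$. It is the noise of an $s$-sparse combination, which we call target $t$. Put $\omega_t^2=2^{-\ell}/(2s)$ for a block at level $\ell$, so that $\sum_t\omega_t^2=1$.

Let $n\ge2sD4^s$ be a power of two. Let $G$ consist of $D$ columns of an $n\times n$ Hadamard matrix, and put $\Pi=GG^\top/n$. Add $n$ extra designs with noises
$$X_i=\sum_tG_{it}\omega_tW_t+V_i,$$
where $V\sim N(0,I-\Pi)$ is independent of the blocks. Then $\operatorname{Var}X_i\le2$. Also $W_t=\sum_iG_{it}X_i/(n\omega_t)$, because $G^\top V=0$.

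The plan runs all designs on one seed, and each extra design once more on a seed of its own. Its cost is $T\le3n$. The common seed gives, without error, the difference between target $t$ and the corresponding combination of the extra means. The private seeds estimate that combination. So each target at level $\ell$ has an unbiased estimate with variance at most $4s2^\ell/n$.

We claim that a set $S$ of at most $s4^s$ designs explains a total variance of at most $|S|/s$ among the $W_t$ of any one level. A block design in $S$ explains $1/s$ of its own $W_t$. After regression on these designs, the extra designs in $S$ have covariance matrix at least $(1-|S|D/n)I\succeq I/2$, since $\Pi$ is positive semidefinite with diagonal entries $D/n$. Their residual covariances with $W_t$ are at most $\omega_t$ in absolute value. They therefore explain at most $2\omega_t^2$ of $W_t$ per design, which sums to $1/s$ over a level. This proves the claim.

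Consequently, if a nested allocation has $|S_{m+1}|\le s2^{\ell-1}$, then by (1) the targets at level $\ell$ have average variance at least $1/(2m)$. To match the plan, more than $s2^{\ell-1}$ designs must therefore have $N_i\ge n/(8s2^\ell)$, for every $\ell$. Sorting the designs by sample size gives
$$\sum_iN_i\ge\sum_{\ell=1}^{2s}s2^{\ell-2}\,\frac n{8s2^\ell}=\frac{sn}{16}\ge\frac{sT}{48}.$$

## 8 EXTENSIONS AND LIMITATIONS

Theorems 1 and 2 need only approximate knowledge of $C$. Suppose the allocation and the regression coefficients are computed from a fixed $\hat C$ with $\hat C/\gamma\preceq C\preceq\gamma\hat C$. The estimator remains unbiased, and the variance of any linear estimator changes by at most a factor $\gamma$ between the two matrices. Multiplying $M$ by $\gamma^2$ then gives both theorems with $\gamma^2T$ in place of $T$.

The constants are worst-case bounds, and we do not claim that they are sharp. For pairwise differences, the best factor in Theorem 1 lies between 1.44 and $8e$. Our comparisons with sequential procedures are asymptotic. We have not proved a constant-factor comparison with every sequential procedure at a fixed error probability.

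## REFERENCES

Anderson, T. W. 1957. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association* 52: 200–203.

Borell, C. 1975. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30: 207–216.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Boyaval, S., and T. Lelièvre. 2010. A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm. *Communications in Mathematical Sciences* 8: 735–762.

Carpentier, A., and A. Locatelli. 2016. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *Proceedings of the 29th Conference on Learning Theory*.

Chen, C. H., J. Lin, E. Yücesan, and S. E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10: 251–270.

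Croci, M., K. E. Willcox, and S. J. Wright. 2023. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831.

DeVore, R., G. Petrova, and P. Wojtaszczyk. 2013. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* 37: 455–466.

Fiez, T., L. Jain, K. Jamieson, and L. Ratliff. 2019. Sequential experimental design for transductive linear bandits. In *Advances in Neural Information Processing Systems* 32.

Fu, M. C., J. Q. Hu, C. H. Chen, and X. Xiong. 2004. Optimal computing budget allocation under correlated sampling. In *Proceedings of the 2004 Winter Simulation Conference*.

Fu, M. C., J. Q. Hu, C. H. Chen, and X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* 19: 101–111.

Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

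Görder, B., and M. Kolonko. 2019. Ranking and selection: A new sequential Bayesian procedure for use with common random numbers. *ACM Transactions on Modeling and Computer Simulation* 29. arXiv:1410.6782.

Karnin, Z., T. Koren, and O. Somekh. 2013. Almost optimal exploration in multi-armed bandits. In *Proceedings of the 30th International Conference on Machine Learning*.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17: 1–42.

Nikolov, A., and H. Tang. 2024. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In *Proceedings of the 15th Innovations in Theoretical Computer Science Conference*.

Pearce, M., M. Poloczek, and J. Branke. 2019. Bayesian simulation optimization with common random numbers. In *Proceedings of the 2019 Winter Simulation Conference*.

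Saad, E. M., G. Blanchard, and N. Verzelen. 2023. Covariance adaptive best arm identification. arXiv:2306.02630.

Schaden, D., and E. Ullmann. 2020. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* 8: 601–635.

Vitale, R. A. 2000. Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society* 128: 3043–3046.

Zhang, Z., and Y. Peng. 2024. Sample-efficient "clustering and conquer" for parallel large-scale ranking and selection. arXiv:2402.02196.
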